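# Lot sizing with a periodic carbon emission constraint in $O((TM)^{3/2-\delta})$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-item uncapacitated lot-sizing problem with $T$ periods, $M$ supplying modes and a limit on the average carbon emission per unit supplied in each period. Supplying costs are setup-plus-linear, holding costs are linear, and all costs are nonnegative and may vary over time. The best bound known to us is $O(TM^2\log M+T^2)$, which can be quadratic in the input size $TM$. We give a deterministic exact algorithm using $O((TM)^{3/2-\delta})$ arithmetic operations, for a very small absolute constant $\delta>0$, and a simpler one using $O((TM)^{3/2}\log(TM))$ operations. Any exponent below $3/2$ yields a truly subquadratic algorithm for 3SUM, and any exponent below $6/5$ would refute a hypothesis on triangle detection in sparse graphs.

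*Keywords:* Lot sizing, Carbon emission, Dynamic programming, Fine-grained complexity

## 1. Introduction

A company that commits to a carbon footprint per product can meet it by mixing a clean but expensive source with a cheaper, more polluting one. Every combination of a plant and a means of transport is a possible supplying mode, so the modes may well outnumber the planning periods. The efficiency of a planning algorithm should therefore be measured in both dimensions.

Absi et al. [2] introduced lot-sizing models with such per-unit limits. They prove that the cumulative, global and rolling versions are *NP*-hard, and they solve the periodic version, called ULS-PC, in $O(TM^2\log M+T^2)$ time. Later work has mainly extended the model. Absi et al. [3] show that fixed emissions make it *NP*-hard, and the same holds for capacities [11]. Phouratsamay and Cheng [12] treat two modes with inventory bounds. Retel Helmrich et al. [14] study a cap on total emissions. We are not aware of a better published bound for ULS-PC itself.

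The algorithm of [2] turns each pair of modes into an artificial mode and builds the cost of an order as a function of its size. Its $T^2$ term can be removed with the technique of Wagelmans et al. [16], which gives $O(TM^2\log T)$; we claim no novelty for this observation. The factor $M^2$ is a more serious obstacle. We show that the order cost can have $M^2/4$ linear pieces, so a faster algorithm must avoid constructing it.

Our main contribution consists of two deterministic algorithms for ULS-PC with linear holding costs, which use $O(T^2M\log M)$ and $O(T(T+M)M^{1-\eta})$ arithmetic operations, where $\eta>0$ is an absolute constant. Together with the previous observation, they lower the worst-case exponent in the input size $TM$ from $2$ to $3/2-\delta$. For $T=M$, the running time becomes truly subcubic. For $M=T^{\alpha}$, the gain over [2] is polynomial when $\alpha<1/2$ or $\alpha>1/(1+\eta)$, and we only match [2] in between. The constants $\eta$ and $\delta$ are tiny, so the second algorithm is of theoretical interest only. We complement these bounds with reductions from 3SUM and from triangle detection.

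The second algorithm builds on work on 3SUM. Cutting sorted lists into groups is the approach of Grønlund and Pettie [10], which Barba et al. [5] and Chan [6] extended to algebraic and geometric problems by range searching. Chan et al. [7] reduced searching among sums to counting comparisons. Alman and Vassilevska Williams [4] recently obtained truly subquadratic 3SUM algorithms from a data structure for thin matrix products, and this data structure is our main external tool. Our problem calls for a search in a lower envelope of lines with rational coefficients rather than in a sorted list of sums, and we carry it out deterministically.

Section 2 recalls the model. Sections 3 and 4 present the two algorithms. Section 5 gives the reductions, and Section 6 lists open questions.

## 2. Mathematical programming model

We follow the notation of [2] and write $[n]=\{1,\dots,n\}$. Throughout, $T,M\ge2$.

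*Parameters:*

- $d_t\ge0$: demand of period $t$, with $d_{tk}=d_t+\dots+d_k$.
- $h_t\ge0$: unit holding cost in period $t$.
- $f_t^m,p_t^m\ge0$: setup cost and unit cost of mode $m$ in period $t$.
- $\bar e_t^m=e_t^m-E_t^{\max}$: unit emission of mode $m$ minus the limit of period $t$. The mode is *ecological* if $\bar e_t^m\le0$.

*Variables:*

- $x_t^m\ge0$: quantity supplied with mode $m$ in period $t$.
- $y_t^m\in\{0,1\}$: the corresponding setup.
- $s_t\ge0$: inventory at the end of period $t$, with $s_0=0$.

The ULS-PC problem is

$$\min\ \sum_{t=1}^T\sum_{m=1}^M(p_t^mx_t^m+f_t^my_t^m)+\sum_{t=1}^Th_ts_t \tag{1}$$

$$\text{s.t.}\quad s_{t-1}+\sum_{m=1}^Mx_t^m=d_t+s_t,\qquad t\in[T], \tag{2}$$

$$x_t^m\le d_{tT}\,y_t^m,\qquad t\in[T],\ m\in[M], \tag{3}$$

$$\sum_{m=1}^M\bar e_t^mx_t^m\le0,\qquad t\in[T]. \tag{4}$$

Running times count arithmetic operations and comparisons on the data, as in [2], together with the usual operations on integers of $O(\log(TM))$ bits.

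## 3. An $O((TM)^{3/2}\log(TM))$ algorithm for the ULS-PC problem

We first isolate the optimization problem that arises in each period. We then solve it without enumerating the pairs of modes.

### 3.1. Reduction to a single-period problem

We start from the dominance results established in Theorems 1–3 of [2] and their proofs.

**Property 1** ([2]). *A feasible instance has an optimal solution in which every order is placed at zero inventory and covers exactly the demand of some consecutive periods. Moreover, every order uses either one ecological mode, or two modes $u,v$ with $\bar e_t^u<0<\bar e_t^v$ and Constraint (4) tight.*

Eliminating the inventories replaces $p_t^m$ by $c_t^m=p_t^m+h_t+\dots+h_T$ and shifts the objective by a constant. Fix a period and drop its index from the data of the modes. Let $U$ and $V$ be the sets of modes with $\bar e_m<0$ and $\bar e_m>0$, respectively, and put $b_m=1/|\bar e_m|$ for these modes. A tight mix of $u\in U$ and $v\in V$ has setup cost and unit cost

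$$F_{uv}=f_u+f_v,\qquad P_{uv}=\frac{b_uc_u+b_vc_v}{b_u+b_v}. \tag{5}$$

The *options* of the period are the couples $(F_{uv},P_{uv})$ and the couples $(f_m,c_m)$ of the ecological modes.

Let $G(t)$ be the optimal cost for periods $t,\dots,T$ starting from zero inventory, with $G(T+1)=0$. Define

$$\Psi_t(P)=\min_{t\le k\le T}\{G(k+1)+P\,d_{tk}\},\qquad Q_t=\min_{(F,P)}\{F+\Psi_t(P)\},$$

where $(F,P)$ ranges over the options of period $t$ and $\min\emptyset=+\infty$. By Property 1,

$$G(t)=\begin{cases}Q_t&\text{if }d_t>0,\\ \min\{Q_t,G(t+1)\}&\text{if }d_t=0.\end{cases} \tag{6}$$

The function $\Psi_t$ is finite, concave and nondecreasing, and it has at most $T$ linear pieces. This leads to the following problem.

*Pair problem.* Given nonempty $U$ and $V$, and the sorted pieces of a function $\Psi(P)=\min_{k\in[K]}\{H_k+X_kP\}$ with $K\le T$ and all $X_k\ge0$, find $(u,v)\in U\times V$ minimizing $F_{uv}+\Psi(P_{uv})$.

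**Lemma 1.** *If the pair problem can be solved in time $\tau$, then ULS-PC can be solved in time $O(T(\tau+M\log T))$.*

**Proof.** We proceed as in [16]. The function $\Psi_t(P)+P\,d_{1,t-1}$ is the lower envelope of the lines $G(k+1)+P\,d_{1k}$ with $k\ge t$ and $G(k+1)$ finite. Passing from $t+1$ to $t$ adds at most one line, whose slope is no larger than the previous slopes. The envelope can thus be kept in an array used as a stack, in total time $O(T)$.

Binary search evaluates $\Psi_t$ in $O(\log T)$ time, so the single-mode options cost $O(M\log T)$ per period. The other options are covered by one pair problem. Storing the minimizers in (6) gives an optimal plan. □

Enumerating all pairs gives $\tau=O(M^2\log T)$.

### 3.2. The best pair of modes for a given quantity

We use a classical result of Preparata and Muller [13] and Dobkin and Kirkpatrick [9]. The intersection of $M$ halfspaces of $\mathbb R^3$ can be preprocessed in $O(M\log M)$ time so that its intersection with any query line is found in $O(\log M)$ time.

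**Lemma 2.** *For a given $X$, a pair minimizing $F_{uv}+XP_{uv}$ can be found in $O(M\log M)$ time.*

**Proof.** Put $w_m=b_m(f_m+Xc_m)$. By (5), for every real $\lambda$,

$$(b_u+b_v)(F_{uv}+XP_{uv}-\lambda)=b_v(f_u-\lambda)+f_vb_u+(w_u-\lambda b_u)+w_v. \tag{7}$$

Consider the polyhedron

$$\Pi=\{z\in\mathbb R^3:\ b_vz_1+f_vz_2+z_3+w_v\ge0\ \text{ for all }v\in V\}$$

and, for each $u\in U$, the line $z^u(\lambda)=(f_u-\lambda,\ b_u,\ w_u-\lambda b_u)$. Since $b_u+b_v>0$, (7) shows that $z^u(\lambda)\in\Pi$ if and only if $\lambda\le\min_v\{F_{uv}+XP_{uv}\}$. This minimum is therefore the parameter at which the line leaves $\Pi$.

We preprocess $\Pi$ once and make one query for each $u$. A scan of $V$ then finds the partner of the best $u$. □

**Theorem 1.** *The ULS-PC problem (1)–(4) can be solved deterministically in time $O(TM\min\{M\log T,\ T\log M\})$, which is $O((TM)^{3/2}\log(TM))$.*

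**Proof.** The value of the pair problem is $\min_k\{H_k+\min_{u,v}(F_{uv}+X_kP_{uv})\}$. Lemma 2 thus gives $\tau=O(TM\log M)$. Apply Lemma 1 with the faster of this method and enumeration, and note that $\min\{T,M\}\le\sqrt{TM}$. □

## 4. An $O((TM)^{3/2-\delta})$ algorithm for the ULS-PC problem

When $T=M$, both methods of Section 3 spend at least quadratic time on a pair problem. To do better, we split the pairs into small blocks and show that few pieces of $\Psi$ matter for a typical block. We then preprocess all blocks together, so that each can be searched in less time than it takes to read its modes.

### 4.1. Decomposition into blocks

Let $g\le M$ be a positive integer, to be fixed later, and let $N=\lceil M/g\rceil$. Duplicate modes so that $U$ and $V$ both have $Ng$ members. Sort each by nondecreasing setup cost, and cut them into consecutive groups $U_1,\dots,U_N$ and $V_1,\dots,V_N$ of size $g$. *Block* $(i,j)$ is the set $U_i\times V_j$.

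**Lemma 3.** *In time $O(N^2g\log(2g)+NT)$ one can list $O(N(N+T))$ triples $(i,j,k)$ such that the value of the pair problem is the minimum, over these triples, of*

$$H_k+\min_{(u,v)\in U_i\times V_j}\{F_{uv}+X_kP_{uv}\}. \tag{8}$$

**Proof.** Represent mode $m$ by the point $(\bar e_m,c_m)$. Then $P_{uv}$ is the height at which the segment joining $u$ and $v$ meets the vertical axis. The least $P_{uv}$ in a block is thus obtained from a planar convex hull in $O(g\log(2g))$ time. Taking prefix minima, we obtain all the values

$$P^*(i,j)=\min\{P_{uv}:\ u\in U_1\cup\dots\cup U_i,\ v\in V_1\cup\dots\cup V_j\},$$

with $P^*(i,0)=P^*(0,j)=+\infty$.

The breakpoints of $\Psi$ partition the real line into intervals $\Lambda_k$, one for each piece. We assign each breakpoint to the interval on its right. List $(i,j,k)$ whenever $\Lambda_k$ meets $I_{ij}=[P^*(i,j),P^*(i-1,j-1)]$.

Block $(i,j)$ gets one triple, plus one for each breakpoint in $(P^*(i,j),P^*(i-1,j-1)]$. For a fixed value of $i-j$, these half-open intervals are sorted and disjoint. Each of the $2N-1$ diagonals therefore contributes at most $N+T$ triples, and a merge finds them in $O(N+T)$ time.

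No value (8) is below the optimum, since $H_k+X_kP\ge\Psi(P)$. Conversely, choose an optimal pair $(u,v)\in U_i\times V_j$ with $i$ as small as possible. Suppose that $P_{uv}>P^*(i-1,j-1)$. A pair attaining $P^*(i-1,j-1)$ then has a smaller unit cost and no larger setup cost. As $\Psi$ is nondecreasing, this pair is also optimal, which contradicts the choice of $i$. Hence $P_{uv}\in I_{ij}$. The triple with $P_{uv}\in\Lambda_k$ is listed and attains the optimum. □

### 4.2. Entries of a thin matrix product

The construction in the next lemma is due to Alman and Vassilevska Williams [4] and rests on an identity of Schönhage [15]. Their Theorem 3 gives preprocessing time $O(N^2/D^\gamma)$ for some $\gamma>0$. We need $\gamma=1$ and can afford much thinner matrices, so we give the argument with these parameters.

**Lemma 4.** *For every $q>0$ there is a constant $B_0$ with the following property. Matrices $Y\in\{0,1\}^{N\times D}$ and $Z\in\{0,1\}^{D\times N}$, with $D\ge2$ and $N\ge D^{B_0}$, can be preprocessed in time $O(N^2/D)$ so that any entry of $YZ$ is computed in time $O(D^q)$.*

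**Proof.** The notation is local to this proof. By padding, assume $D=4^k$. Choose $\theta\in(0,1)$ with $(25/\theta)^\theta\le2^q$. Then choose an integer $a>1$ such that $\rho=9/(a-1)$ satisfies $\rho^\theta\le1/16$. Put $L=ak$ and $\ell=\lceil\theta k\rceil$.

*The identity.* Take seven left variables: the *outer* ones $x_1,x_2,x_3$ and the *inner* ones $u_{ij}$, $i,j\in[2]$. Take right variables $y_1,y_2,y_3$ and $v_{ij}$ likewise. Extend $u$ and $v$ to $3\times3$ arrays by setting $u_{3j}=-u_{1j}-u_{2j}$ and $v_{i3}=-v_{i1}-v_{i2}$ for $i,j\in[2]$, all other new entries being zero. Define linear forms indexed by $\Gamma=\{0\}\cup[3]^2$:

$$\varphi_{ij}=x_i+u_{ij},\qquad \varphi'_{ij}=y_j+v_{ij},\qquad \varphi_0=-\sum_ix_i,\qquad \varphi'_0=\sum_jy_j.$$

Each column of $u$ and each row of $v$ sums to zero. Expanding therefore gives

$$\sum_{\gamma\in\Gamma}\varphi_\gamma\varphi'_\gamma=\sum_{i,j\in[2]}u_{ij}v_{ij}. \tag{9}$$

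*Encoding.* Let $R=\lfloor\binom Lk^{1/2}\rfloor$ and $W=R\,3^{L-k}$. Fix distinct $k$-subsets $J_{rr'}$ of $[L]$, for $r,r'\in[R]$. Cut the rows of $Y$ and the columns of $Z$ into bands of size $W$, padding with zeros. Index the rows of a band by $(r,\mathbf i)$ and the columns of a band by $(r',\mathbf j)$, both in $[R]\times[3]^{L-k}$. Index the common dimension by $\mathbf z\in([2]^2)^k$.

A row band defines a weight $A(\omega)$ for every word $\omega$ of $L$ left variables. Suppose that the inner variables of $\omega$ occupy exactly one of the sets $J_{rr'}$ and have subscripts $\mathbf z$, and that its outer variables have subscripts $\mathbf i$. Then $A(\omega)=Y[(r,\mathbf i),\mathbf z]$. All other words have weight zero. In the same way, a column band defines weights $A'(\omega')=Z[\mathbf z,(r',\mathbf j)]$ on words of right variables.

For every row band and every $\tau\in\Gamma^L$, tabulate

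$$\Phi(\tau)=\sum_\omega A(\omega)\prod_{l=1}^L(\text{coefficient of }\omega_l\text{ in }\varphi_{\tau_l}).$$

Tabulate $\Phi'(\tau)$ for every column band from $A'$ and $\varphi'$. Direct summation takes $N\,2^{O(L)}=ND^{O(1)}$ time in total. For $B_0$ large enough, this is $O(N^2/D)$, and $W\le N$.

Fix a row band and a column band. For a *pattern* $\sigma\in(\Gamma\cup\{*\})^L$, let $S(\sigma)$ be the sum of $\Phi(\tau)\Phi'(\tau)$ over all $\tau$ obtained by replacing the stars of $\sigma$ with elements of $\Gamma$.

Let $\sigma$ have stars on $J_{rr'}$ and, elsewhere, the successive pairs of entries of $\mathbf i$ and $\mathbf j$. Expand $S(\sigma)$ over pairs $(\omega,\omega')$. By (9), a nonzero term has matching inner variables at every position of $J_{rr'}$. A word of nonzero weight has exactly $k$ inner variables, so the other positions hold outer variables. Their subscripts must be $\mathbf i$ and $\mathbf j$. Hence

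$$S(\sigma)=\sum_{\mathbf z}Y[(r,\mathbf i),\mathbf z]\,Z[\mathbf z,(r',\mathbf j)]. \tag{10}$$

*Preprocessing.* For each pair of bands, store in a trie the values $S(\sigma)$ of all patterns with at most $k-\ell$ symbols in $\{0,*\}$. Compute them by increasing number of stars. A value without stars is a product of two tabulated numbers. Any other value is a sum of ten earlier ones, obtained by expanding one star.

Put $n_j=\binom Lj9^{L-j}$. For $1\le j\le k$ we have $n_{j-1}/n_j=9j/(L-j+1)\le\rho$. Also $n_k\le4W^2$. The number of stored patterns for a pair of bands is thus

$$\sum_{j\le k-\ell}2^jn_j\le2^{k+1}\rho^\ell n_k\le8\cdot8^{-k}W^2.$$

Each pattern costs $L^{O(1)}$ time, and there are $O(N^2/W^2)$ pairs of bands. The total is $N^28^{-k}L^{O(1)}=O(N^2/D)$.

*Query.* Start from the pattern of (10) and recursively expand the leftmost star. Stop a branch when no star remains or when $\ell$ stars have received nonzero symbols. In the first case the value is a product of tabulated numbers, and in the second it is stored.

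A final pattern is determined by the positions and values of its nonzero substitutions. The number of final patterns is therefore at most

$$\sum_{j\le\ell}\binom kj9^j\le(25k/\ell)^\ell\le(25/\theta)^{\theta k+1}=O(D^{q/2}).$$

The query takes $D^{q/2}L^{O(1)}=O(D^q)$ time. All computed sums have $O(L)=O(\log N)$ bits. □

### 4.3. Counting algebraic conditions in a block

Each mode is described by three numbers $(f_m,c_m,b_m)$. A *test of size $s$* selects at most $s$ positions of $U_i$ and at most $s$ positions of $V_j$. It evaluates at most $s$ real polynomials of degree at most $s$ in the data of the selected modes, and returns a Boolean function of their signs. The positions, the polynomials and the Boolean function do not depend on $(i,j)$.

We use Chazelle's cutting theorem [8]. Let $\kappa$ be fixed. Given $\nu$ hyperplanes of $\mathbb R^\kappa$, counted with multiplicity, and $r\ge1$, one can partition $\mathbb R^\kappa$ into $O(r^\kappa)$ cells, each crossed by at most $\nu/r$ hyperplanes, in deterministic time $O(\nu r^\kappa)$. The cells are relatively open, possibly unbounded simplices. A hyperplane *crosses* a cell if it meets the cell without containing it.

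**Lemma 5.** *For every $s$ there is an integer $B_1\ge1$ with the following property. Let $g\ge2$ and $N\ge g^{B_1}$, and consider at most $g^s$ lists, each of at most $g^s$ tests of size $s$. After $O(N^2\log N)$ preprocessing, the number of tests of any given list that hold in any given block can be computed in time $O(\sqrt g+\log N)$.*

**Proof.** It suffices to preprocess one list in time $O(g^{-s}N^2\log N)$.

Consider one test. Let $z_i\in\mathbb R^\kappa$ be the vector of all monomials of degree at most $s$ in the selected data of $U_i$. The dimension $\kappa$ is bounded in terms of $s$. For fixed $j$, each polynomial of the test is an affine function of $z_i$. Over all $j$, the nonconstant functions define at most $sN$ hyperplanes. Compute a cutting with $r=g^{2s}$ and locate each $z_i$ by inspecting all cells. In each occupied cell $\Delta$, choose a representative index $i_\Delta$.

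Let $Y[i,\Delta]$ indicate whether $z_i\in\Delta$, and let $Z[\Delta,j]$ be the outcome of the test in block $(i_\Delta,j)$. If no hyperplane associated with $j$ crosses the cell of $z_i$, all the relevant signs are constant on that cell. The outcome in block $(i,j)$ then equals $(YZ)[i,j]$. This leaves at most $sN/r$ exceptional values of $j$ for each $i$. We find them by checking every hyperplane against every cell, evaluate the test directly there, and record the corrections. The time is $O(Nr^\kappa+N^2/r)$ per test.

Now concatenate the matrices of all tests of the list along their common dimension. Pad this dimension to $D=g^a$, where $a\ge s$ depends only on $s$. The required count is an entry of the resulting product plus a correction. There are $O(g^sN^2/r)=O(g^{-s}N^2)$ corrections, which we sort and add up by position.

Apply Lemma 4 with $q=1/(2a)$, and take $B_1\ge a\max\{B_0,2\}$. The preprocessing of the list takes $O(ND+N^2/D+g^{-s}N^2\log N)=O(g^{-s}N^2\log N)$ time. A query takes $O(\sqrt g)$ time for the entry and $O(\log N)$ time for the correction. □

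### 4.4. The best pair of modes in a block

The quantity $X_k$ in (8) cannot be put into the tests, because it takes too many values. We therefore replace it with a quantity that leads to the same decision and is defined by a bounded number of modes of the block.

**Lemma 6.** *There is an absolute constant $B_1\ge1$ such that, if $g\ge2$ and $N\ge g^{B_1}$, then after $O(N^2\log N)$ preprocessing a minimizer in (8) can be found for any triple $(i,j,k)$ in time $O(\sqrt g\log^3N)$.*

**Proof.** *Central elements.* Let $S$ be a nonempty subset of a fixed index set $E$, and let every $e\in S$ have a real key. Call $e\in S$ *central* if at least $|S|/6$ elements of $S$ have a key at most that of $e$, and at least $|S|/6$ have a key at least that of $e$. Let $w(e)$ be the product of these two numbers of elements.

The $l$th element in sorted order has $w(e)\ge l(|S|+1-l)$, so the average of $w$ over $S$ is at least $|S|^2/6$. Any $e$ with $w(e)\ge|S|^2/6$ is central, since neither factor exceeds $|S|$.

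Place $E$ at the leaves of a balanced binary tree. To a node with leaf set $A$, attach two lists of conditions:

- "$e\in S$", for all $e\in A$;
- "$e',e,e''\in S$ and $\mathrm{key}(e')\le\mathrm{key}(e)\le\mathrm{key}(e'')$", for all $e\in A$ and $e',e''\in E$.

The numbers of true conditions are $|S\cap A|$ and $\sum_{e\in S\cap A}w(e)$. Descend from the root, always moving to a child that meets $S$ and has the largest average of $w$. The average never decreases, so the leaf reached is central. Thus $O(\log|E|)$ counts either find a central element or show that $S$ is empty.

*First phase.* In the queried block, each pair of positions $\alpha\in[g]^2$ defines a line $L_\alpha(X)=F_\alpha+XP_\alpha$. For $e=(\alpha,\beta)$, let $\xi_e$ be the abscissa at which $L_\alpha$ and $L_\beta$ cross. It is undefined if their slopes are equal. Add two indices with constant abscissae $-1$ and $1+\max_{k'}X_{k'}$, and let $E$ be the set of these $g^4+2$ indices.

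We maintain indices $e_1,e_2$ with $\xi_{e_1}\le X_k<\xi_{e_2}$, starting from the two added ones. Let

$$S=\{e\in E:\ \xi_e\text{ is defined and }\xi_{e_1}<\xi_e<\xi_{e_2}\},$$

with keys $\xi_e$. While $S$ is nonempty, find a central element $e$ and compare $\xi_e$ directly with $X_k$. Set $e_1=e$ if $\xi_e\le X_k$, and $e_2=e$ otherwise. Each step removes at least a sixth of $S$, so there are $O(\log g)$ steps.

At the end, no two lines of different slopes meet in $(\xi_{e_1},\xi_{e_2})$. A line that is lowest at $\xi=(\xi_{e_1}+\xi_{e_2})/2$ is therefore lowest on the whole closed interval, and in particular at $X_k$.

*Second phase.* Start from any $\alpha\in[g]^2$. Let $S=\{\beta\in[g]^2:L_\beta(\xi)<L_\alpha(\xi)\}$, with keys $L_\beta(\xi)$. Replace $\alpha$ with a central element of $S$ until $S$ is empty. Again each step removes at least a sixth of $S$. After $O(\log g)$ steps, $\alpha$ is the required minimizer.

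*Implementation.* We prepare the lists in advance for every choice of $(e_1,e_2)$ in the first phase and of $(e_1,e_2,\alpha)$ in the second. There are $g^{O(1)}$ lists, each of $g^{O(1)}$ conditions. No condition depends on $k$.

By (5), each condition compares a bounded number of rational functions of bounded degree in the data of a bounded number of modes. We declare it false if one of these functions is undefined. It is then determined by the signs of the denominators and of the cross-multiplied differences, so it is a test of absolutely bounded size. Lemma 5 applies with an absolute constant $s$. A query uses $O(\log^2g)$ counts, each taking $O(\sqrt g+\log N)$ time. □

### 4.5. Overall complexity

**Theorem 2.** *There are absolute constants $\eta,\delta>0$ such that the ULS-PC problem (1)–(4) can be solved deterministically in time*

$$O\big(\min\{TM^2\log T,\ \ T^2M\log M,\ \ T(T+M)M^{1-\eta}\}\big).$$

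*This is $O((TM)^{3/2-\delta})$ for all $T$ and $M$.*

**Proof.** The first two bounds are those of Theorem 1. For the third, take $B_1$ from Lemma 6 and put $g=\lfloor M^{1/(B_1+1)}\rfloor$. If $g<2$, then $M$ is bounded and enumeration suffices. Otherwise $N\ge g^{B_1}$, and Lemmas 3 and 6 solve the pair problem in time

$$O\big(M\log M+N^2g\log g+N(N+T)\sqrt g\log^3N\big)=O\big(M(M+T)g^{-1/2}\log^3M\big).$$

This is $O((T+M)M^{1-\eta})$ for $\eta=1/(3B_1+3)$. Lemma 1 gives the third bound.

Let $n=TM$ and $\varepsilon=\eta/6$. If $\min\{T,M\}\le n^{1/2-\varepsilon}$, one of the first two bounds is $O(n^{3/2-\varepsilon}\log n)$. Otherwise $T$ and $M$ both lie between $n^{1/2-\varepsilon}$ and $n^{1/2+\varepsilon}$, and the third bound is

$$O\big(n^{3/2+\varepsilon-\eta(1/2-\varepsilon)}\big)=O(n^{3/2-\varepsilon}).$$

The claim follows with $\delta=\eta/7$. □

## 5. Barriers to faster algorithms for the ULS-PC problem

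We now explain where the exponent $3/2$ comes from, and give evidence against a near-linear algorithm. Both reductions rely on the following construction.

**Lemma 7.** *Let $A_t$ and $B_t$, $t\in[R]$, be nonempty sets of at most $\mu$ positive integers. Let $C=\{\gamma_1<\dots<\gamma_K\}$ be a set of integers, all larger than every element of every $A_t$. In time $O((R+K)\mu)$ one can build a ULS-PC instance with $R+K$ periods and $2\mu$ modes whose optimal value is $2\gamma_K$ if and only if $(A_t+B_t)\cap C\ne\emptyset$ for some $t$.*

**Proof.** Holding costs are zero. Period $t\le R$ has a mode $(f,p,\bar e)=(a,1/a,-1/a)$ for each $a\in A_t$, and a mode $(b,0,1/b)$ for each $b\in B_t$. Period $R+k$ has the mode $(2\gamma_K-2\gamma_k,0,0)$. Modes are duplicated to reach $2\mu$ per period. With $\gamma_{K+1}=\gamma_K+1$, the demands are

$$d_t=0\ \ (t<R),\qquad d_R=\gamma_1^2,\qquad d_{R+k}=\gamma_{k+1}^2-\gamma_k^2\ \ (k\in[K]).$$

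By (5), the options of period $t\le R$ are the couples $(\sigma,1/\sigma)$ with $\sigma\in A_t\cup(A_t+B_t)$. Ordering $X>0$ units with such an option costs

$$\sigma+X/\sigma\ge2\sqrt X, \tag{11}$$

with equality if and only if $\sigma=\sqrt X$.

An optimal solution as in Property 1 has exactly one order in the first $R$ periods, of size $\gamma_k^2$ for some $k\le K+1$. If $k=K+1$, its cost exceeds $2\gamma_K$. Otherwise the next order is in period $R+k$, and the total cost is at least $2\gamma_k+(2\gamma_K-2\gamma_k)=2\gamma_K$. Equality forces $\sigma=\gamma_k$. Since $\gamma_k\notin A_t$, this means $\gamma_k\in A_t+B_t$.

Conversely, if $\gamma_k\in A_t+B_t$, then ordering $\gamma_k^2$ units in period $t$ and the rest in period $R+k$ costs $2\gamma_K$. □

For $A_t=[\mu]$ and $B_t=\{\mu,2\mu,\dots,\mu^2\}$, the $\mu^2$ sums are distinct. By (11), each sum $\sigma$ gives the only best option at $X=\sigma^2$. The order cost thus has at least $M^2/4$ linear pieces, as announced in Section 1.

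The 3SUM problem asks whether $(A+B)\cap C\neq\emptyset$, for three given sets of $n$ positive integers.

**Theorem 3.** *Suppose that ULS-PC can be solved in time $O((TM)^\beta)$, with $\beta\ge1$. Then:*

*(a) 3SUM can be solved in time $O(n^{\beta+1/2})$;*

*(b) a triangle can be detected in an $n$-vertex graph of maximum degree at most $\sqrt n$ in expected time $O(n^{(5\beta+2)/4})$.*

**Proof.** (a) Add $\max A$ to all elements of $B$ and $C$. Sort the three sets and, as in [10], cut each into $O(\sqrt n)$ consecutive groups of at most $\mu=\lceil\sqrt n\rceil$ elements. Call a triple of groups $(A^i,B^j,C^k)$ *active* if the intervals spanned by $A^i+B^j$ and by $C^k$ meet. Every solution lies in an active triple.

For fixed $i-j$, the intervals of the first kind are pairwise disjoint, and so are those of the second kind. Hence there are $O(n)$ active triples, which can be listed by merging.

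For each $k$, divide the active triples containing $C^k$ into batches of size $\mu$, the last one possibly smaller. This gives $O(\sqrt n)$ batches in all. By Lemma 7, each batch is decided by one instance with $T,M\le2\mu$.

(b) Let the vertices be $1,\dots,n$. As in the random slicing of [1], color them independently and uniformly with $\lceil n^{1/4}\rceil$ colors. By Chernoff's bound, with probability $1-o(1)$ every class has at most $2n^{3/4}$ vertices and every vertex has at most $2n^{1/4}$ neighbors in each class. We check this in $O(n^{3/2})$ time and recolor if it fails.

For each ordered pair of classes $(Y,Z)$, possibly equal, and each vertex $t$, put

$$A_t=\{ny:\ y\in Y\text{ adjacent to }t\},\qquad B_t=\{n^2+z:\ z\in Z\text{ adjacent to }t\},$$

$$C=\{ny+n^2+z:\ y\in Y\text{ adjacent to }z\in Z\}.$$

Then $|C|\le4n$. Since $ny+z$ determines $(y,z)$, the set $A_t+B_t$ meets $C$ exactly when $t$ forms a triangle with some $y\in Y$ and $z\in Z$. After discarding the cases with an empty set, Lemma 7 gives $O(\sqrt n)$ instances with $T=O(n)$ and $M=O(n^{1/4})$. Building and solving them takes $O(n^{1/2+5\beta/4})$ time. □

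By (a), any exponent $\beta<3/2$ gives a truly subquadratic algorithm for 3SUM. No such algorithm was known before [4], which accounts for our use of that work in Section 4. By (b), an exponent $\beta<6/5$ would refute the hypothesis of Abboud et al. [1] that triangle detection in these graphs requires $n^{2-o(1)}$ time.

## 6. Conclusion and further research directions

We have shown that ULS-PC with linear holding costs can be solved exactly in $O((TM)^{3/2-\delta})$ arithmetic operations, although its order cost functions may have $\Theta(TM^2)$ pieces in total. Under the triangle hypothesis of [1], the best exponent lies between $6/5$ and $3/2-\delta$.

Narrowing this gap is the main open question. We made no attempt to optimize $\delta$, and a sizeable value would probably need a different search procedure. It also remains open whether the bound $TM^2$ can be improved polynomially when $M$ is close to $\sqrt T$. Finally, the methods could be tried on models that limit several pollutants at once, where an order may combine more than two modes.
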